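\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ipL}[2]{\left\langle #1,#2\right\rangle_{\rm L}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
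\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Radius-Free Klein Cutting Planes on Hyperbolic Polytopes\\ and Matching High-Accuracy Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, Zhu, and Zhang minimize an $M$-Lipschitz geodesically convex function on a ball of radius $r$ in hyperbolic space $\HH^d_{-\kappa^2}$, to accuracy $\eps Mr$, with $O(d^2(s+\log(e/\eps)))$ first-order queries, where $s=\kappa r$. We determine how far the term $s$ can be reduced when the feasible set is a known polytope in that ball. On a polytope with $n$ vertices it can be removed: $O(d\log(n/\eps))$ queries suffice at every radius and curvature. Over polytopes with at most $n$ vertices and at most $m$ facets, the worst-case query complexity is
\[
\Theta\!\left(d\min\Bigl\{s,\ \log n,\ d\log\frac md\Bigr\}
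+d\log_+\frac1{\eps\zeta_s}+\log\frac1\eps\right),
\qquad \zeta_s=\frac{s}{\tanh s},
\]
provided $d\ge2$, $m\ge2d$, $n\ge d^{C_0}$, and $\eps\le d^{-C_0}$ for an absolute constant $C_0$. The upper bound is deterministic. The lower bound holds for randomized algorithms that receive exact values and subgradients. In particular, for $\eps=d^{-C_0}$ and $s\ge d$, some polytope with at most $2d$ facets requires $\Omega(d^2)$ queries, whereas $O(d\log d)$ queries suffice on every hyperbolic simplex and every Euclidean convex body. Only queries are counted, not arithmetic operations.
\end{abstract}

\noindent\textbf{Key words.} geodesically convex optimization, hyperbolic polytopes, oracle complexity, lower bounds, cutting planes, extended formulations

\smallskip
\noindent\textbf{MSC codes.} 90C25, 90C60, 68Q17, 52A55, 52B11

\section{Motivation from the Klein cutting-plane bound and the polytope setting}

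In Euclidean space, the center-of-gravity method minimizes a convex $M$-Lipschitz function to accuracy $\eps Mr$ with
\[
        O\bigl(d\log(e/\eps)\bigr)
\]
queries on every compact convex set of radius $r$. In hyperbolic space of curvature $-\kappa^2$, two more parameters appear:
\[
        s=\kappa r,\qquad \zeta_s=\frac{s}{\tanh s}.
\]
Zhang, Yang, Zhu, and Zhang \cite{ZYZZ} run the ellipsoid method in a single Beltrami--Klein chart and obtain the bound $O(d^2(s+\log(e/\eps)))$ on a ball. With centers of gravity in place of ellipsoids, their argument gives
\[
        O\bigl(d(s+\log(e/\eps))\bigr)
\]
on every compact convex subset of the ball. On the ball itself, a nearly linear dependence on $s$ is known to be necessary \cite{CB23}.

The Klein chart straightens constraints as well as cuts: it turns hyperbolic polytopes into Euclidean polytopes. However, the term $s$ in \cite{ZYZZ} comes from the largest distortion of the chart, and a polytope that reaches the boundary of the ball suffers the same distortion as the ball. We ask whether this term is necessary on polytopes, and what replaces it if it is not.

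A \emph{polytope} $K\subset\HH^d_{-\kappa^2}$ is the geodesic convex hull of finitely many points. It may have dimension less than $d$, in which case facets are taken within its span. The algorithm knows $K$ and $M$. The objective $f:K\to\R$ is geodesically convex and $M$-Lipschitz. A query at $X\in K$ returns $f(X)$ and a tangent vector $g$ with
\begin{equation}\label{eq:oracle}
        \norm g_X\le M,\qquad
        f(Y)\ge f(X)+\ip{g}{\log_XY}_X\quad\text{for all }Y\in K.
\end{equation}
The norm bound is automatic at interior points. The goal is a point $\hat X\in K$ with
\[
        f(\hat X)-\min_Kf\le\eps Mr .
\]
Let $\calQ(d,s,\eps;n,m)$ be the least query budget that suffices on every polytope that lies in a ball of radius $r$ and has at most $n$ vertices and at most $m$ facets. We allow $n=\infty$ and $m=\infty$. A randomized algorithm must succeed with probability at least $2/3$. We write $\log_+t=\max\{0,\log t\}$, and all implied constants are absolute.

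\begin{theorem}[query complexity of hyperbolic polytopes]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
\[
        d\ge2,\qquad s>0,\qquad m\ge2d,\qquad n\ge d^{C_0},\qquad 0<\eps\le d^{-C_0},
\]
and put
\[
        \Lambda=\min\Bigl\{s,\ \log n,\ d\log\frac md\Bigr\}.
\]
Then, for deterministic and for randomized algorithms,
\[
        \calQ(d,s,\eps;n,m)
        =\Theta\!\left(d\Lambda+d\log_+\frac1{\eps\zeta_s}+\log\frac1\eps\right).
\]
\end{theorem}

The cost of curvature therefore grows like $ds$ until it reaches a ceiling set by the numbers of vertices and facets. With $2d$ facets this ceiling is already quadratic in the dimension. The algorithm behind the upper bound needs none of the restrictions on $n$, $m$, and $\eps$.

\begin{theorem}[radius-free cutting planes]\label{thm:upper}
Let $d\ge1$, $n\ge2$, $s>0$, and $\eps\in(0,1)$. On every polytope with at most $n$ vertices in a ball of radius $r$, a deterministic algorithm reaches accuracy $\eps Mr$ with
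\[
        O\!\left(d\log n+d\log_+\frac1{\eps\zeta_s}+\log\frac1\eps\right)
\]
queries. In particular, $O(d\log(n/\eps))$ queries suffice for every $s$.
\end{theorem}

The algorithm rests on one observation. Seen from the minimizer, everything that a distant query discards lies in nearly the same direction as that query.

The lower bound has three parts. A transfer lemma turns suitable Euclidean convex functions into Lipschitz geodesically convex ones. A nested family of such functions forces $\Omega(d\log d)$ queries per level, although each level has only polynomially many possible targets. Finally, all the resulting target points are captured by one polytope with few vertices and facets.

\begin{remark}[scope]
Theorem~\ref{thm:main} concerns the worst polytope with given counts, and individual polytopes can be easier. The exponent $C_0$ is large and has not been optimized. Some restriction on $\eps$ is necessary, because the subgradient method needs only $O(\zeta_s/\eps^2)$ queries in any dimension. Our algorithm uses exact centerpoints and centers of gravity, and we do not claim the $O(d^2)$ arithmetic cost per step of \cite{ZYZZ}.
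\end{remark}

\section{Related work}

The closest work is \cite{ZYZZ}, from which we take the Lorentz identity and the distortion bound recalled in Section~\ref{sec:models}. It builds on Criscitiello, Mart\'inez-Rubio, and Boumal \cite{CMB23}, who used geodesic maps to reduce constant-curvature problems to quasiconvex Euclidean ones. Rusciano \cite{Rusciano} gave a centerpoint method on Hadamard manifolds whose cost is logarithmic in the volume of the domain. Hu and Simchi-Levi \cite{HSL} gave an ellipsoid method on locally symmetric manifolds with polynomial dependence on $\zeta_s$.

Curvature-dependent lower bounds go back to Hamilton and Moitra \cite{HM21}. For Lipschitz objectives in a given dimension, Criscitiello and Boumal \cite{CB23} proved $\widetilde\Omega(\zeta_s+d)$. They also proved $\widetilde\Omega(\zeta_sd)$ for a cutting-plane game, in which the answers need not come from a convex function. Criscitiello \cite{Cri26} and Wu et al.\ \cite{Wu26} showed that the dimension-free deterministic complexity is $\Theta(\zeta_s/\eps^2)$ for small $\eps$. The dimension of their instances is proportional to the number of queries, so they do not give bounds superlinear in $d$. All these lower bounds are stated for balls.

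Criscitiello and Kim \cite{CK25} obtain a curvature-independent method in hyperbolic space by first localizing the minimizer and then cutting in a Klein chart. Our algorithm follows the same plan. Their localization requires a horospherically convex objective, while ours allows every Lipschitz geodesically convex objective and restricts the domain. It is known that hyperbolic polytopes are small: in fixed dimension their volume is at most linear in the number of vertices \cite{BE12}.

Eliminating a finite set by centerpoint queries is a standard device; see Basu and Oertel \cite{BO} and Har-Peled and Jones \cite{HPJ}. Ashur and Har-Peled \cite{AHP} combine it with a vertex count to get an $O(d^2\log m)$ query bound for a linear feasibility problem. On its own, elimination only produces a point as good as the best vertex, and the minimizer of a convex function may be far from every vertex. The later stages of our algorithm deal with this.

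Hiding binary words in nested piecewise linear functions is the classical technique of Nemirovsky and Yudin \cite{NY83}, developed for randomized algorithms by Braun, Guzm\'an, and Pokutta \cite{BGP}. We use it within each level of the hard objective. The folding construction of Section~\ref{sec:polytopes} adapts the reflection technique of Ben-Tal and Nemirovski \cite{BTN} and of Kaibel and Pashkovich \cite{KP} to a hyperbola.

\section{Three charts and the center-of-gravity bound}\label{sec:models}

After rescaling we take $\kappa=1$, so that $r=s$, and write $\HH^d$ for the space. In the upper bounds we also take $M=1$. See \cite{Ratcliffe,BH} for the standard facts used in this section.

In the hyperboloid model, with $\ipL{X}{Y}=-X_0Y_0+\sum_{i=1}^dX_iY_i$, the Klein chart centered at $o=(1,0,\ldots,0)$ is
\[
        \Phi(X)=(X_1,\ldots,X_d)/X_0 .
\]
It maps geodesic segments to segments and $\bar B(o,\rho)$ to the Euclidean ball of radius $\tanh\rho$, and it preserves angles at $o$. By an isometry it can be centered at any point. We use two facts from \cite{ZYZZ}. First, $\Phi^{-1}$ is $\cosh^2\rho$-Lipschitz on the Euclidean ball of radius $\tanh\rho$. Second,
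\begin{equation}\label{eq:lorentz}
        \ip{g}{\log_XY}_X=\frac{D}{\sinh D}\ipL{g}{Y},
        \qquad D=\dist(X,Y).
\end{equation}

If a query at $X$ returns $g=0$, then $X$ is optimal and we stop. Otherwise we say that the query \emph{discards} the points of
\[
        \calH_X=\{Y:\ip{g}{\log_XY}_X\ge0\}=\{Y:\ipL{g}{Y}\ge0\}.
\]
In every Klein chart this set is cut out by a closed affine halfspace whose boundary passes through $\Phi(X)$. By \eqref{eq:oracle}, $f\ge f(X)$ on $K\cap\calH_X$. A query on a segment $[Y,Z]$ discards at least one of $Y$ and $Z$.

For the lower bound we use the upper half-space model, with coordinates $(x,y)\in\R^{d-1}\times(0,\infty)$ and metric $(\norm{dx}^2+dy^2)/y^2$. With $\omega=\norm x^2+y^2$, the corresponding point of the hyperboloid is
\begin{equation}\label{eq:paraboloid}
        X=\frac{(1+\omega,\,2x,\,1-\omega)}{2y},
        \qquad
        \Phi(X)=\frac{(2x,\,1-\omega)}{1+\omega},
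        \qquad
        \cosh\dist(o,X)=\frac{1+\omega}{2y}.
\end{equation}
Thus the \emph{paraboloid chart} $(x,\omega)$, whose range is $\{\omega>\norm x^2\}$, is a projective image of the Klein chart. Hyperbolic polytopes are Euclidean polytopes in this chart too.

\begin{lemma}[centers of gravity in one Klein chart]\label{lem:cog}
Let $K'$ be a compact convex set in a ball of radius $\rho$, and let $\eta>0$. A point with $f\le\min_{K'}f+\eta$ can be found with at most
\[
        1+3d\log_+\frac{\sinh2\rho}{\eta}
\]
queries in $K'$. For $\rho=s$ and $\eta=\eps s$, this is $O\bigl(d\,(1+s+\log_+\frac1{\eps\zeta_s})\bigr)$.
\end{lemma}

\begin{proof}
Center the chart at the center of the ball, and measure volume in the affine hull of $\Phi(K')$. Repeatedly query the center of gravity of the part not yet discarded, and return the best query.

Shrink $\Phi(K')$ toward a minimizer by the factor $\alpha=\min\{1,\eta/\sinh2\rho\}$. On the shrunken copy the objective gap is at most $2\alpha\tanh\rho\cosh^2\rho\le\eta$. As long as every query has gap greater than $\eta$, no point of this copy is discarded. By Gr\"unbaum's theorem \cite{Grunbaum}, each such query removes at least a fraction $1/e$ of the remaining volume. So $N$ such queries imply $(1-1/e)^N\ge\alpha^d$, and hence $N\le3d\log(1/\alpha)$. The last claim follows from $\sinh(2s)/(\eps s)=2\cosh^2s/(\eps\zeta_s)$.
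\end{proof}

\section{Distant cuts as seen from the minimizer}

Fix a minimizer $X^*$ of $f$ on $K$, and put $f^*=f(X^*)$. For $Y,Z\ne X^*$, let $\angle(Y,Z)$ be the angle at $X^*$ between the geodesics to $Y$ and $Z$. It satisfies the triangle inequality.

The analysis in \cite{ZYZZ} uses only the sign in \eqref{eq:lorentz}. We also use the factor $D/\sinh D$.

\begin{lemma}[distant queries make distant cuts]\label{lem:far}
If $f(X)>f^*+\eta$ with $\eta>0$, then
\[
        \dist(X^*,\calH_X)\ge\tfrac12\dist(X,X^*)-\log(1/\eta).
\]
\end{lemma}

\begin{proof}
Let $D=\dist(X,X^*)$ and $\rho=\dist(X^*,\calH_X)$. By \eqref{eq:oracle}, $\ip{g}{\log_XX^*}_X<-\eta$ and $\norm g_X\le1$. The formula for the distance to a hyperplane and \eqref{eq:lorentz} give
\[
        \sinh\rho=\frac{-\ipL{g}{X^*}}{\norm g_X}\ge\eta\,\frac{\sinh D}{D}\ge\eta\cosh\frac D2 .
\]
Hence $e^\rho\ge\eta e^{D/2}$.
\end{proof}

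\begin{lemma}[visual diameter]\label{lem:visual}
Let $C$ be closed and convex with $\dist(X^*,C)\ge\rho\ge1$. Then $\angle(Y,Z)\le5e^{-\rho}$ for all $Y,Z\in C$.
\end{lemma}

\begin{proof}
Center the Klein chart at $X^*$. The convex set $\Phi(C)$ misses the open ball of radius $\tanh\rho$. It therefore lies in a cap $\{u:\norm u<1,\ v^{\mathsf T}u\ge\tanh\rho\}$ with $\norm v=1$. Every point of the cap makes an angle at most $\arccos(\tanh\rho)\le1/\sinh\rho$ with $v$. Finally, $2/\sinh\rho\le5e^{-\rho}$ for $\rho\ge1$.
\end{proof}

We also use thinness of triangles: each side of a hyperbolic triangle lies within distance $1$ of the union of the other two. By connectedness, each side contains a point within distance $1$ of both other sides.

\section{The radius-free cutting-plane algorithm}

Replace $\HH^d$ by the smallest totally geodesic subspace containing $K$, and project all subgradients onto it. This preserves \eqref{eq:oracle}, so we may assume $d\le n-1$.

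\begin{algorithm}[radius-free Klein cutting planes]\label{alg:main}
Set
\[
        \eta=\eps s,\qquad
        T=\lceil(d+1)\log n\rceil+1,\qquad
        R=2\log\frac{100\,T}{\min\{1,\eta\}} .
\]
\begin{enumerate}[leftmargin=2.4em,itemsep=0.25em]
\item While some vertex of $K$ has not been discarded, query a centerpoint of the undiscarded vertices, computed in a Klein chart. Let $Z_1$ be the first query.
\item List the queries of stage 1. While the list has two entries $Z,Z'$, query a point of $[Z,Z']$ within distance $1$ of both $[Z_1,Z]$ and $[Z_1,Z']$. Delete one of $Z,Z'$ that this query discards. Let $Z_*$ be the last remaining entry.
\item Starting from $[Z_1,Z_*]$, repeat $\lceil\log_2(4/\eps)\rceil$ times: query the midpoint of the current segment, and replace an endpoint that it discards by the midpoint.
\item List all queries of stages 1--3. While two entries are more than $8R$ apart, query their midpoint and delete one of the two that it discards. Let $Y_*$ be a remaining entry.
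\item Apply Lemma~\ref{lem:cog} to $K\cap\bar B(Y_*,9R)$ with accuracy $\eta$.
\end{enumerate}
Return the best point queried in any stage.
\end{algorithm}

A centerpoint of a finite set in $\R^d$ is a point such that every closed halfspace containing it contains at least a fraction $1/(d+1)$ of the set. One always exists \cite{Rado}, and it lies in the convex hull of the set. Stage 1 therefore makes at most $T$ queries, and stage 2 makes at most $T-1$.

\begin{proposition}[some query is near the minimizer]\label{prop:near}
Suppose that every query in stages 1--3 has value greater than $f^*+\eta$. Then one of these queries lies within distance $R$ of $X^*$.
\end{proposition}

\begin{proof}
Suppose that all of them are farther than $R$ from $X^*$, and put $\theta=1/(20T)$. By Lemma~\ref{lem:visual}, a closed convex set at distance at least $\log(100T)$ from $X^*$ has angular diameter at most $\theta$. Each query $W$ then has the following two properties.
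\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item If $W$ discards $Y$, then $Y\ne X^*$ and $\angle(W,Y)\le\theta$.
\item If $W$ is within distance $1$ of a segment $[Y,Z]$ joining two queries, then $\angle(W,Y)\le2\theta$ or $\angle(W,Z)\le2\theta$.
\end{enumerate}
For (i), both points lie in $\calH_W$, which is at distance at least $\log(100T)$ from $X^*$ by Lemma~\ref{lem:far}. For (ii), take $W'\in[Y,Z]\cap\bar B(W,1)$. This ball is at distance at least $R-1\ge\log(100T)$ from $X^*$, so $\angle(W,W')\le\theta$. The distance to $X^*$ is convex along $[Y,Z]$. Hence one of $[W',Y]$ and $[W',Z]$ stays at distance at least $\dist(W',X^*)\ge R-1$, and has angular diameter at most $\theta$.

\emph{Stage 1.} In the Klein chart centered at $X^*$, the origin is a convex combination of the vertices. Every vertex is discarded, so none equals $X^*$. Some vertex $V$ therefore has $\angle(Z_1,V)\ge\pi/2$. By (i), the query $Z$ that discards $V$ satisfies $\angle(Z_1,Z)\ge\pi/2-\theta$.

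\emph{Stage 2.} Suppose that the query $W\in[Z,Z']$ leads to the deletion of $Z$. Apply (i) to $Z$ and (ii) to $[Z_1,Z']$. Then $\angle(Z,Z_1)\le3\theta$ or $\angle(Z,Z')\le3\theta$, and in both cases
\[
        \angle(Z_1,Z')\ge\angle(Z_1,Z)-3\theta .
\]
The largest angle between $Z_1$ and an entry of the list thus drops by at most $3\theta$ per step. It follows that
\begin{equation}\label{eq:wide}
        \angle(Z_1,Z_*)\ge\pi/2-3T\theta>1>5\theta .
\end{equation}

\emph{Stage 3.} We claim that the current segment $[Y,Z]$ always satisfies $\angle(Y,Z_1)\le2\theta$ and $\angle(Z,Z_*)\le2\theta$. This holds initially. Suppose that the midpoint $W$ replaces $Y$. By (i), $\angle(W,Z_1)\le3\theta$, so $\angle(W,Z_*)>2\theta$ by \eqref{eq:wide}. Then (ii), applied to $[Z_1,Z_*]$, gives $\angle(W,Z_1)\le2\theta$. The other case is symmetric.

The final segment has length at most $2s\cdot\eps/4=\eta/2$. Its endpoints are queries, so they are farther than $\max\{R,\eta\}$ from $X^*$; here we use that $f$ is $1$-Lipschitz. The whole segment is therefore at distance at least $R/2\ge\log(100T)$, which gives $\angle(Y,Z)\le\theta$. Hence $\angle(Z_1,Z_*)\le5\theta$, contradicting \eqref{eq:wide}.
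\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $s\le1$, use Lemma~\ref{lem:cog}. For $s>1$, run Algorithm~\ref{alg:main}. We may assume that all queries in stages 1--4 have value greater than $f^*+\eta$.

By Proposition~\ref{prop:near}, the list in stage 4 initially contains a point $Y$ with $\dist(Y,X^*)\le R$. If $Y$ is compared with another entry, their midpoint $W$ satisfies $\dist(W,X^*)>3R$. Lemma~\ref{lem:far} gives
\[
        \dist(X^*,\calH_W)>\tfrac32R-\tfrac12R=R,
\]
so $Y$ is not discarded. Thus $Y$ is never deleted, and $\dist(Y_*,X^*)\le9R$. Stage 5 then finds a point of value at most $f^*+\eta$.

Stages 1--4 use $O(T+\log(1/\eps))$ queries, and stage 5 uses $O(dR)$. Since $d\le n-1$ and $\zeta_s\le s/\tanh1$,
\[
        R=O\Bigl(\log n+\log_+\frac1{\eps\zeta_s}\Bigr).
\]
This is the stated bound. The last assertion follows from $\zeta_s\ge1$.
\end{proof}

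\section{From Euclidean functions to geodesically convex functions}

In a nested Euclidean construction, slopes decay geometrically from one level to the next. A hyperbolic instance must instead keep a gap proportional to $s$ over arbitrarily many levels. The following lemma reconciles the two requirements by converting ratios of Euclidean values into differences of hyperbolic values.

\begin{lemma}[transfer]\label{lem:transfer}
Let $0<\nu\le1$. Let $\phi:\R^p\to(0,\infty)$ be locally a maximum of finitely many $C^2$ functions, called pieces. Suppose that every piece $\Pi$ active at a point $x$ satisfies
\begin{equation}\label{eq:regular}
        \norm{\nabla\Pi(x)}\le\Pi(x)^{1/3},
        \qquad
        \nabla^2\Pi(x)\succeq\nu\,\Pi(x)^{-1/3}I .
\end{equation}
Then
\begin{equation}\label{eq:f}
        f(x,y)=\log\Bigl(1+\frac{\phi(x)^{4/3}}{y^2}\Bigr)+\nu\log y
\end{equation}
is geodesically convex and $3$-Lipschitz on $\HH^{p+1}$, and
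\begin{equation}\label{eq:floor}
        f(x,y)\ge\frac{2\nu}3\log\phi(x).
\end{equation}
A subgradient is obtained by differentiating \eqref{eq:f} with an active piece in place of $\phi$.
\end{lemma}

\begin{proof}
Along a unit-speed geodesic, put $v=\dot x/y$ and $v_0=\dot y/y$. The geodesic equations are
\[
        \norm v^2+v_0^2=1,\qquad \dot v=v_0v,\qquad \dot v_0=-\norm v^2 .
\]
Fix a time and a piece $\Pi$ active at that time. Write
\[
        q=\Pi^{4/3},\qquad \chi=\frac q{y^2},\qquad
        a=\frac{\nabla q^{\mathsf T}v}{y},\qquad
        q_{vv}=v^{\mathsf T}\nabla^2q\,v .
\]
Differentiation gives $\dot a=q_{vv}$ and
\[
        \dot\chi=a-2\chi v_0,
        \qquad
        \ddot\chi=q_{vv}-2av_0+4\chi v_0^2+2\chi\norm v^2 .
\]
Completing the square in $v_0$,
\begin{align*}
        (1+\chi)\ddot\chi-\dot\chi^2
        &=(1+\chi)\bigl(q_{vv}+2\chi\norm v^2\bigr)+4\chi v_0^2+2a(\chi-1)v_0-a^2\\
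        &\ge(1+\chi)\bigl(q_{vv}+2\chi\norm v^2\bigr)-(1+\chi)^2\frac{a^2}{4\chi}.
\end{align*}
Set
\[
        E=\frac{a^2}{4\chi}=\frac49\,\Pi^{-2/3}(\nabla\Pi^{\mathsf T}v)^2 .
\]
By \eqref{eq:regular}, $E\le\frac49\norm v^2$ and
\[
        q_{vv}=E+\frac43\,\Pi^{1/3}v^{\mathsf T}\nabla^2\Pi\,v\ge E+\nu\norm v^2,
        \qquad
        2\norm v^2\ge E+\nu\norm v^2 .
\]
Consequently
\[
        \bigl(\log(1+\chi)\bigr)''\ge\frac{q_{vv}+2\chi\norm v^2}{1+\chi}-E\ge\nu\norm v^2=-(\nu\log y)''.
\]
At every time, the restriction of $f$ to the geodesic is thus touched from below by a $C^2$ function with nonnegative second derivative at that time. Such a continuous function is convex. Otherwise, after adding a small positive quadratic and subtracting an affine function, it would have an interior local maximum, and so would the touching function. Derivatives of touching functions are then subgradients.

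For the Lipschitz bound, $a^2=4\chi E\le4\chi\norm v^2$. By Cauchy--Schwarz, $\abs{\dot\chi}\le\sqrt{4\chi+4\chi^2}\le2(1+\chi)$. Each one-sided derivative of $f$ comes from an active piece, so it has modulus at most $2+\nu\le3$. Finally, $1+\chi\ge\chi^{\nu/2}$ gives \eqref{eq:floor}.
\end{proof}

\section{Nested hard objectives}\label{sec:nested}

\subsection{One level}

Fix $\ell\ge1$ and put $\delta=54^{-\ell}$. For a binary word $\beta$ of length $i\le\ell$, let
\[
        t_\beta=2^{-\sum_{j\le i}2\beta_j3^{-j}}\in(\tfrac12,1].
\]
For $i<\ell$, put $t_\beta^+=t_\beta\,2^{-3^{-i-1}}$ and $t_\beta^-=t_\beta\,2^{-2\cdot3^{-i-1}}$, and define linear forms on $\R^2$ by
\[
        \psi_{\beta0}(\lambda,\tau)=18^{-i}(t_\beta^+\lambda-\tau),
        \qquad
        \psi_{\beta1}(\lambda,\tau)=18^{-i}(\tau-t_\beta^-\lambda).
\]
A word $b\in\{0,1\}^\ell$ extending $\beta0$ has $t_b\ge t_\beta^+$, and one extending $\beta1$ has $t_b\le t_\beta^-$. Therefore
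\begin{equation}\label{eq:valid}
        \psi_\beta(1,t_b)\le0\qquad\text{for every nonempty prefix $\beta$ of $b$.}
\end{equation}

\begin{lemma}[the next bit dominates later bits]\label{lem:dominate}
If $\abs\beta<\ell$ and $\beta'$ properly extends $\beta$, then on $\R^2$
\[
        \max\{\psi_{\beta'},\ \delta\lambda\}\le\max\{\psi_{\beta0},\ \psi_{\beta1},\ -\lambda\}.
\]
\end{lemma}

\begin{proof}
Let $i=\abs\beta$, $\bar t=(t_\beta^++t_\beta^-)/2$, $\Delta=(t_\beta^+-t_\beta^-)/2$, and $\xi=\abs{\tau-\bar t\lambda}$. The derivative of $u\mapsto2^{-u}$ on $[0,1]$ has modulus in $[\frac13,1]$. Hence $3^{-i}/18\le\Delta\le1/6$, and all thresholds $t^\pm_{\beta''}$ with $\beta''$ extending $\beta$ lie within $3^{-i}$ of $\bar t$. We have
\[
        \max\{\psi_{\beta0},\psi_{\beta1}\}=18^{-i}(\xi+\Delta\lambda).
\]
The form $\delta\lambda$ and the forms $\psi_{\beta'}$ with $\abs{\beta'}\ge i+2$ are all at most
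\[
        U=18^{-i-1}\bigl(\xi+3^{-i}\abs\lambda\bigr).
\]
If $\lambda\ge0$, then $U\le18^{-i}(\xi+\Delta\lambda)$. If $\lambda<0$ and $\xi\le\abs\lambda$, then $U\le-\lambda$. If $\lambda<0$ and $\xi>\abs\lambda$, then $U\le18^{-i}\xi/9\le18^{-i}(\xi+\Delta\lambda)$.
\end{proof}

Fix $k\ge1$ and $p\ge2k$. Arrange the first $2k$ coordinates of $\R^p$ in \emph{blocks} $(\lambda_i,\tau_i)$, indexed by $i\in[k]=\{1,\ldots,k\}$. The data of one level are a set $I\subseteq[k]$, a special block $a\in I$, and a word $b_i\in\{0,1\}^\ell$ for each $i\in I$. Its list of forms $\calF$ consists of
\begin{enumerate}[label=(\alph*),itemsep=0.15em]
\item the forms $0$, \ $1-\sum_{i\in I}\lambda_i$, \ and $-\lambda_i$ for $i\in I$;
\item the forms $\psi_\beta(\lambda_i,\tau_i)$, for $i\in I$ and every nonempty prefix $\beta$ of $b_i$;
\item the forms $\delta\lambda_i$, for $i\in I\setminus\{a\}$.
\end{enumerate}
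Its \emph{target} $w\in\R^p$ equals $(1,t_{b_a})$ in block $a$ and is zero elsewhere. By \eqref{eq:valid}, every form in $\calF$ is nonpositive at $w$.

There are at most $k2^\ell$ targets. However, the form that shows a block is not special stays hidden behind all $\ell$ bits of that block. This is why a level will cost order $k\ell$ queries. We record that, on $\R^p$,
\begin{equation}\label{eq:positive}
        \max\Bigl\{1-\sum_{i\in I}\lambda_i,\ \max_{i\in I}\delta\lambda_i\Bigr\}\ge\frac\delta{2k}.
\end{equation}

\subsection{Nesting the levels}

Set
\begin{equation}\label{eq:constants}
        A=3k,\qquad \mu=\frac{\delta}{6k},\qquad \sigma=2^{-L},\qquad \nu=\sigma^{12},
\end{equation}
where $L$ is the least integer with $\sigma\le\mu/(1000A)$.

A \emph{schedule of length $h$} prescribes, for $0\le j<h$, a set $I_j\subseteq[k]$ as a function of the earlier special blocks $a_0,\ldots,a_{j-1}$. We require that $\abs{I_j}$ depend only on $j$ and be at least $k/2$. At level $j$, draw $a_j\in I_j$ and all words uniformly and independently. This defines a list $\calF_j$ and a target $w_j$.

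Fix an integer $H\ge2h+6$. For $j<0$ and for $h\le j<H$, put $\calF_j=\{0\}$ and $w_j=0$. Put $\calF_H=\{1\}$. For integers $j\le H$ and $x\in\R^p$, define
\[
        c_j=\sum_{0\le i<j}\sigma^{2i}w_i,
        \qquad
        z_j=\frac{x-c_j}{\sigma^{2j}},
        \qquad
        G_j(z)=\max_{\psi\in\calF_j}\psi(z)+\mu\Bigl(\sqrt{1+\norm z^2}-2\Bigr).
\]
Note that $z_j-w_j=\sigma^2z_{j+1}$ for $j<H$. The Euclidean hard function is
\[
        \phi(x)=\sup_{j\le H}\ \sigma^{3j+3}G_j(z_j).
\]
The \emph{piece} associated with a form $\psi$ at level $j$ is
\[
        x\mapsto\sigma^{3j+3}\Bigl[\psi(z_j)+\mu\Bigl(\sqrt{1+\norm{z_j}^2}-2\Bigr)\Bigr].
\]
The possible values of $c_H=c_h$ are the \emph{candidates} of the schedule.

\begin{lemma}[regularity of the nested function]\label{lem:nested}
The function $\phi$ satisfies the hypotheses of Lemma~\ref{lem:transfer} with $\nu=\sigma^{12}$. Moreover, $\phi(c_H)\le\sigma^{3H+3}$.
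\end{lemma}

\begin{proof}
The expression in square brackets is $A$-Lipschitz in $z_j$ and is at most $1$ at $z_j=0$. Each list contains a nonnegative constant. Hence, for all $j\le H$,
\begin{equation}\label{eq:G1}
        \mu(\norm z-2)\le G_j(z)\le A(1+\norm z).
\end{equation}
For $j<H$ we have $\norm{w_j}\le\sqrt2$ and $G_j(w_j)\le\mu(\sqrt3-2)$. Therefore
\begin{equation}\label{eq:G2}
        \mu(\norm{z-w_j}-4)\le G_j(z)\le A\norm{z-w_j}-\mu/4 .
\end{equation}
Since $G_H\ge1/2$, the function $\phi$ is positive. On a bounded set of points $x$, all sufficiently negative levels contribute negative values, by \eqref{eq:G2}. So the supremum is locally a finite maximum.

Let a piece $\Pi$ of level $j$ be active at $x$. We claim that
\begin{equation}\label{eq:active}
        \phi(x)\ge\sigma^{3j+6},\qquad \norm{z_j}\le5\sigma^{-2}.
\end{equation}
The first bound is clear for $j=H$. For $j<H$, positivity of $G_j(z_j)$ and \eqref{eq:G2} give
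\[
        \norm{z_{j+1}}\ge\frac{\mu}{4A\sigma^2}\ge\frac{250}{\sigma}.
\]
Then $G_{j+1}(z_{j+1})\ge1$ by \eqref{eq:G1}, which proves the first bound. For the second, compare with level $j-1$:
\[
        \mu(\sigma^2\norm{z_j}-4)\le G_{j-1}(z_{j-1})\le\sigma^3G_j(z_j)\le\frac{\mu\sigma^2}{1000}(1+\norm{z_j}).
\]
This proves \eqref{eq:active}.

The Hessian of $\sqrt{1+\norm z^2}$ is at least $(1+\norm z^2)^{-3/2}I$. So \eqref{eq:active} yields
\[
        \Pi(x)^{1/3}\ge\sigma^{j+2},
        \qquad
        \norm{\nabla\Pi(x)}\le A\sigma^{j+3}\le\sigma^{j+2},
        \qquad
        \nabla^2\Pi(x)\succeq\frac{\mu\sigma^{9-j}}{1000}I\succeq\sigma^{10-j}I .
\]
These imply \eqref{eq:regular}.

At $x=c_H$ we have $\norm{z_j-w_j}\le2\sigma^2$ for every $j<H$. All these levels are negative there, by \eqref{eq:G2}. Hence $\phi(c_H)=\sigma^{3H+3}G_H(0)\le\sigma^{3H+3}$.
\end{proof}

\subsection{Counting queries}

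Let $f$ be defined by \eqref{eq:f}, and set
\[
        y_0=\sigma^{2H-4},\qquad X^\circ=(c_H,y_0).
\]
Fix the following order on all forms that could occur. Lower levels come first. Within a level, type (a) comes first, then type (b) by increasing word length, and then type (c). Break the remaining ties in any fixed way. The oracle returns the subgradient given by the first active piece, so its answer depends only on the instance and the query point.

\begin{proposition}[each level costs order $k\ell$ queries]\label{prop:count}
Consider a randomized algorithm that makes at most $N$ queries, anywhere in $\HH^{p+1}$. Suppose that with probability at least $2/3$ its output satisfies
\begin{equation}\label{eq:success}
        f(\hat X)<f(X^\circ)+\nu H\log(1/\sigma).
\end{equation}
Then $N+1\ge hk\ell/48$.
\end{proposition}

\begin{proof}
Treat the output as one more query. We simulate the oracle while disclosing the random data gradually.

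\emph{The state.} There is a current level $j$, initially $0$, and all data of earlier levels have been disclosed. For each $i\in I_j$, a prefix $\beta_i$ of the word of block $i$ has been disclosed. Some blocks with fully disclosed words have also been tested and found not to be special.

Call a form \emph{known} if it belongs to an earlier level, or belongs to level $j$ and is of type (a), comes from a disclosed prefix, or is $\delta\lambda_i$ for a tested block. The \emph{frontier} consists of $\psi_{\beta_i0}(\lambda_i,\tau_i)$ and $\psi_{\beta_i1}(\lambda_i,\tau_i)$ for each block with $\abs{\beta_i}<\ell$, and of $\delta\lambda_i$ for each untested block with $\abs{\beta_i}=\ell$. The pieces associated with all these forms are determined by the disclosed data.

\emph{The selected form.} At a query $(x,y)$, select the first known or frontier form whose piece has the largest value $V$ at $x$. By Lemma~\ref{lem:dominate}, every other form of $\calF_j$ is bounded at $z_j$ by an earlier known or frontier form, unless it is itself known or frontier. The same holds for every $\delta\lambda_i$ with $i\in I_j$, including $i=a_j$. By \eqref{eq:positive} and $\delta/(2k)=3\mu$,
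\begin{equation}\label{eq:V}
        V\ge\mu\sigma^{3j+3}(1+\norm{z_j}).
\end{equation}
For $j'>j$ we have $\norm{z_{j'}}\le\sigma^{2j-2j'}(\norm{z_j}+2)$. Hence \eqref{eq:G1} gives
\[
        \sigma^{3j'+3}G_{j'}(z_{j'})\le A\sigma^{j'+2j+3}(3+\norm{z_j})\le3A\sigma^{3j+4}(1+\norm{z_j})<V.
\]
Thus $V\ge\phi(x)$. If the selected form is present in the instance, its piece is the first active piece, and it determines the oracle's answer.

\emph{The disclosure rule.} If the selected form is known, answer with it. If it is a frontier form of type (b), perform a \emph{bit test}: disclose the next bit of that block. Answer if this bit matches the selected form, and select again otherwise. If it is a frontier form $\delta\lambda_i$, perform a \emph{block test}: disclose whether $a_j=i$. If $a_j\ne i$, answer. If $a_j=i$, disclose the rest of level $j$, pass to the next level, and select again. Once all $h$ levels are finished, the instance is known and no more tests are made.

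\emph{Success requires finishing all levels.} Suppose that the output is answered at a current level $j<h$. Then \eqref{eq:V} gives $\phi(x)\ge\sigma^{3h+1}$, so by \eqref{eq:floor}
\[
        f(\hat X)\ge-\nu(2h+1)\log(1/\sigma).
\]
By Lemma~\ref{lem:nested}, $\phi(c_H)^{4/3}/y_0^2\le\sigma^{12}=\nu$. Therefore
\[
        f(X^\circ)\le\nu+\nu\log y_0\le-\nu(2H-5)\log(1/\sigma).
\]
Since $2H-2h-6\ge H$, inequality \eqref{eq:success} fails.

\emph{The count.} Let $B$ be the number of bit tests. Conditionally on the past, each bit test matches with probability $1/2$. Each query contains at most one match. Hence
\[
        \mathbb E B\le2(N+1).
\]
Let $U_j$ be the number of block tests at level $j$, up to and including the one that finds $a_j$. If the run ends early, define the remaining $U_j$ by continuing to test blocks in index order. Conditionally on the past, $a_j$ is uniform among the untested blocks. So the $U_j$ are independent, and $U_j$ is uniform on $\{1,\ldots,\abs{I_j}\}$. Their sum is symmetric about its mean, which is at least $hk/4$. Thus $\sum_jU_j\ge hk/4$ with probability at least $1/2$.

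During the run, a block is tested only after $\ell$ bit tests on that block. On success, therefore, $B\ge\ell\sum_jU_j$. Both events occur together with probability at least $1/6$, so $\mathbb E B\ge hk\ell/24$.
\end{proof}

The accuracy terms need only the following form of the classical Euclidean bound \cite{NY83,BGP}. We derive it here because we need the minimum value to be zero.

\begin{lemma}[a single level without special blocks]\label{lem:flat}
For independent uniform words $b_1,\ldots,b_k\in\{0,1\}^\ell$, let
\[
        F(\tau)=\max\bigl\{0,\ \psi_\beta(1,\tau_i):\ i\in[k],\ \beta\text{ a nonempty prefix of }b_i\bigr\}.
\]
Then $F$ is convex and $1$-Lipschitz on $\R^k$ and vanishes at a point of $[0,1]^k$. Suppose the oracle returns the first active form. An algorithm that finds a point with $F<54^{-\ell}$ with probability at least $2/3$ in $N$ queries has $N+1\ge k\ell/3$.
\end{lemma}

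\begin{proof}
By \eqref{eq:valid}, $F$ vanishes at $(t_{b_i})_{i\in[k]}$. Run the preceding simulation with every $\lambda_i=1$ and with bit tests only. By Lemma~\ref{lem:dominate}, the selected value is at least $F$ at the query, and it is at least $\delta$ while some word is incomplete. Success therefore implies $B=k\ell$, whereas $\mathbb E B\le2(N+1)$.
\end{proof}

\section{Polytopes with few facets that reach every candidate}\label{sec:polytopes}

The feasible polytope must come close to $(c,y_0)$ for every candidate $c$, because the algorithm knows the polytope in advance. It must also stay inside the range $\{\omega>\norm x^2\}$ of the paraboloid chart. We achieve both by taking products of small polytopes.

\begin{definition}[parabolic lift]
A \emph{parabolic lift} of a finite set $S\subset\R^p$ is a Euclidean polytope $P$ with an affine map $(x,\omega):P\to\R^p\times\R$ such that $\omega\ge\norm x^2$ on $P$ and the image contains $(c,\norm c^2)$ for every $c\in S$. Its \emph{height} is $\max_P\omega$.
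\end{definition}

The product of lifts of $S$ and $S'$ is a lift of $S\times S'$, with the two functions $\omega$ added. Dimensions, heights, and numbers of facets add, while numbers of vertices multiply.

\begin{lemma}[realizing a lift in hyperbolic space]\label{lem:embed}
Let $d\ge2$ and $y_0,\theta\in(0,1]$. Suppose that $S\subset\R^{d-1}$ has a parabolic lift $P$ of dimension at most $d$ and height at most $2d$. Then there is a polytope
\[
        K\subset\bar B\bigl(o,\,1+\log(3d/y_0)\bigr)\subset\HH^d
\]
with the same numbers of vertices and facets as $P$ that comes within distance $\theta$ of the half-space point $(c,y_0)$ for every $c\in S$.
\end{lemma}

\begin{proof}
Map $P$ into the paraboloid chart by $(x,\omega+y_0^2)$. The image has $y\ge y_0$ and contains all the points $(c,y_0)$. By \eqref{eq:paraboloid}, it lies within distance $\log((2+2d)/y_0)\le\log(3d/y_0)$ of $o$.

Since $\dim P\le d$, injective affine maps $P\to\R^d$ are dense among all affine maps. By compactness, one of them maps into the range of the chart and moves every image point by hyperbolic distance at most $\theta$. Take its image as $K$.
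\end{proof}

The next lemma lifts a long geometric progression using few variables and inequalities.

\begin{lemma}[folding a geometric progression]\label{lem:fold}
Let $\alpha>0$, and let $t\ge2$, $D\ge1$, and $k'\ge1$ be integers. With $\mathbf e_a$ the standard basis of $\R^{k'}$, the set
\[
        \{0\}\cup\bigl\{e^{-2\alpha i}\,\mathbf e_a:\ a\in[k'],\ i\in\Z,\ 0\le2i\le t^D\bigr\}
\]
has a parabolic lift of height at most $1$ and dimension at most $k'+2D$, with at most $k'+3tD$ facets and at most $k'(5t)^{3D}$ vertices.
\end{lemma}

\begin{proof}
Put $\alpha_i=\alpha t^i$. Let $C_i\subset\R^2$ be the cone of points $\rho(e^\theta,e^{-\theta})$ with $\rho\ge0$ and $0\le\theta\le\alpha_i$. It is defined by two linear inequalities. The linear form
\[
        \calL_\vartheta(\pi)=\tfrac12\bigl(e^{-\vartheta}\pi^{(1)}+e^{\vartheta}\pi^{(2)}\bigr)
\]
takes the value $\rho\cosh(\theta-\vartheta)$ at such a point.

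The variables are $x\in\R^{k'}$ and $\pi_1,\ldots,\pi_D\in\R^2$. Write $\xi=\sum_ax_a$ and $\pi_0=(\xi,\xi)$. Impose $x\ge0$ and $\pi_D^{(1)}\le1$, and for $0\le i<D$ impose
\[
        \pi_{i+1}\in C_{i+1},
        \qquad
        \calL_{j\alpha_i}(\pi_{i+1})\ge\calL_{(j\bmod2)\alpha_i}(\pi_i)
        \quad(j=0,\ldots,t).
\]
Set $\omega=\pi_D^{(2)}$.

Take a feasible point and write $\pi_i=\rho_i(e^{\theta_i},e^{-\theta_i})$ with $\theta_i\in[0,\alpha_i]$. The number $\theta_{i+1}$ lies between two consecutive multiples of $\alpha_i$ in $[0,t\alpha_i]$. Let $\theta'$ be its distance from the even one. The two corresponding constraints read
\[
        \rho_{i+1}\cosh\theta'\ge\rho_i\cosh\theta_i,
        \qquad
        \rho_{i+1}\cosh(\alpha_i-\theta')\ge\rho_i\cosh(\alpha_i-\theta_i).
\]
The first gives $\rho_{i+1}\ge\rho_i$ when $\theta'\le\theta_i$, and the second gives it otherwise. Hence
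\[
        \norm x^2\le\xi^2=\rho_0^2\le\rho_D^2=\pi_D^{(1)}\pi_D^{(2)}\le\omega\le1 .
\]
In particular, the feasible set is bounded.

Conversely, $x=0$ is lifted by setting every variable to zero. For $x=e^{-\theta_D}\mathbf e_a$ with $\theta_D\in2\alpha\Z\cap[0,\alpha_D]$, put $\rho_i=e^{-\theta_D}$ for all $i$, and recursively put $\theta_i=\dist(\theta_{i+1},2\alpha_i\Z)$. Then $\theta_{i+1}$ is at distance at least $\theta_i$ from every even multiple of $\alpha_i$, and at least $\alpha_i-\theta_i$ from every odd multiple. So all constraints hold. Each $\theta_i$ lies in $2\alpha\Z\cap[0,\alpha_i]$, so $\theta_0=0$, as required. Finally, $\pi_D=(1,\norm x^2)$.

Apart from $x\ge0$, there are $D(t+3)+1\le3tD$ inequalities. A vertex has at most one nonzero coordinate $x_a$, since otherwise mass could be moved between two coordinates in both directions. It is therefore a vertex of one of $k'$ faces, each described by at most $3tD+1$ inequalities in $2D+1$ variables. Each such face has at most $\binom{3tD+1}{2D+1}\le(5t)^{3D}$ vertices.
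\end{proof}

From now on, the nested construction is used with $\ell=\lceil\log_2d\rceil$ and $k\le d$. By \eqref{eq:constants}, there are absolute constants $C_2,C_3\ge1$ such that
\begin{equation}\label{eq:poly}
        d^{-C_3}\le\sigma\le\frac1{1000\,d},
        \qquad
        J:=4Lh3^\ell\le d^{C_2-1}\quad\text{whenever }h\le d .
\end{equation}
Put $c_1=1/(80C_2)$.

\begin{proposition}[schedules with small lifts]\label{prop:schedule}
Let $d\ge8$ and $m\ge2d$, and let $h$ be an integer with
\begin{equation}\label{eq:hrange}
        1\le h\le\frac{c_1}{\log d}\min\Bigl\{\log n,\ d\log\frac md\Bigr\}.
\end{equation}
There are $k\in[d/8,d/4]$ and a schedule of length $h$ whose candidates in $\R^{d-1}$ have a parabolic lift of dimension at most $d$ and height at most $2d$, with at most $n$ vertices and at most $m$ facets.
\end{proposition}

\begin{proof}
Only the first $2k$ coordinates of a candidate can be nonzero, so it suffices to lift these.

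\emph{Case 1: $h\le d/(24C_2)$.} Let $k'=\lfloor d/(8h)\rfloor$ and $k=2hk'$. Divide the blocks into $2h$ groups of size $k'$. Let $I_j$ be the union of the groups containing none of $a_0,\ldots,a_{j-1}$. Then $\abs{I_j}=(2h-j)k'\ge k/2$.

Within each group, a candidate has at most one nonzero $\lambda$-coordinate and at most one nonzero $\tau$-coordinate. Each equals $\sigma^{2j}$ or $\sigma^{2j}t_b$ with $0\le j<h$. It therefore has the form $2^{-i/3^\ell}$ for an integer $0\le i\le J/2$. Put
\[
        2\alpha=3^{-\ell}\log2,
        \qquad
        t=\min\{\lfloor m/d\rfloor,d\},
        \qquad
        D=\Bigl\lceil\frac{\log J}{\log t}\Bigr\rceil\le\frac{C_2\log d}{\log t}.
\]
The product of $4h$ copies of the lift in Lemma~\ref{lem:fold} is then a lift of the candidates.

We have $hD\le d/24$. If $t=d$, this follows from the case assumption. Otherwise $\log(m/d)\le2\log t$, and \eqref{eq:hrange} gives $hD\le2c_1C_2d=d/40$. So the product has height at most $4h\le d$ and dimension at most $2k+8hD\le d$. Its number of facets is at most
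\[
        2k+12thD\le\frac d2+\frac{td}2\le m .
\]
Since $5t\le t^4$ and $t^D\le d^{C_2}$, its number of vertices is at most
\[
        \bigl(d\cdot d^{12C_2}\bigr)^{4h}\le d^{52C_2h}\le n .
\]

\emph{Case 2: $h>d/(24C_2)$.} Let $k=2\lfloor d/8\rfloor$. Divide the levels into epochs of $k/2$ consecutive levels, the last possibly shorter. Let $I_j$ consist of the blocks that have not yet been special in the current epoch. The number of epochs is
\[
        E=\lceil2h/k\rceil\le16h/d+1\le40C_2h/d .
\]
Each coordinate of a candidate receives at most one nonzero summand per epoch. It therefore ranges over a set of at most $(1+k2^{\ell-1})^E\le d^{2E}$ numbers $\xi\in[0,2]$. The convex hull of the corresponding points $(\xi,\xi^2)$ is a lift of this set. It has dimension at most $2$, height at most $4$, and at most $d^{2E}$ vertices and facets.

The product over the $2k$ coordinates has dimension at most $4k\le d$ and height at most $8k\le2d$. By \eqref{eq:hrange}, it has at most $d\cdot d^{2E}\le m$ facets and at most $d^{dE}\le d^{40C_2h}\le n$ vertices.
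\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} If $\Lambda=s$, use Lemma~\ref{lem:cog}. Its additive term $d$ is absorbed, because $s+\log_+(1/(\eps\zeta_s))\ge1$ when $C_0\ge2$. Otherwise use Theorem~\ref{thm:upper}. Each vertex of a polytope of dimension $d'\le d$ is an intersection of $d'$ facets. So there are at most $\binom m{d'}\le(em/d)^d\le(m/d)^{3d}$ vertices, and the logarithm of the number of vertices is at most $3\Lambda$.

In the rest of the proof, $\calQ$ denotes the randomized complexity.

\emph{The segment.} Let $K$ be a geodesic segment with arclength parameter $u\in[0,s]$. Let $f=sF(u/s)$, with $F$ from Lemma~\ref{lem:flat} for $k=1$ and $\ell=\lfloor\log_{54}(1/(2\eps))\rfloor$. An $\eps s$-solution has $F\le\eps<54^{-\ell}$. For large $C_0$ this gives
\begin{equation}\label{eq:lb1}
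        \calQ\ge1,\qquad \calQ=\Omega(\log(1/\eps)).
\end{equation}

\emph{The simplex.} Let $\rho=\frac12\tanh s$ and $K=\Phi^{-1}\{u\ge0:\sum_iu_i\le\rho\}$. This polytope lies in $\bar B(o,s)$ and has $d+1$ vertices and $d+1$ facets. With $F$ from Lemma~\ref{lem:flat} for $k=d$, put
\[
        f(X)=\frac{\rho X_0}{d}\,F\Bigl(\frac{d\,\Phi(X)}{\rho}\Bigr).
\]
Then $\min_Kf=0$. The function $f$ is the maximum of $0$ and of linear forms $\pm18^{-i}(X_a-t_\beta^\pm\rho X_0/d)$.

Along a unit-speed geodesic, a linear form $\ipL{v}{X}$ equals its own second derivative, so its positive part is convex. Its Riemannian gradient has squared norm $\ipL vv+\ipL vX^2$. For the forms above, this is at most $1+X_0^2\le7/3$ on $K$. So $f$ is geodesically convex, and we may take $M=2$.

The first active form of $F$ determines an oracle answer for $f$. A $2\eps s$-solution has $F\le4d\eps\zeta_s$. Take $\ell=\lfloor\log_{54}(1/(5d\eps\zeta_s))\rfloor$ when this is positive. In all cases we obtain
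\begin{equation}\label{eq:lb2}
        \calQ+1\ge\frac d3\Bigl(\log_{54}\frac1{5d\eps\zeta_s}-1\Bigr).
\end{equation}

\emph{The curvature term.} Put $C_1=\max\{1/c_1,32C_3\}$. We show that
\begin{equation}\label{eq:lb3}
        \calQ=\Omega(d\Lambda)\qquad\text{if }\Lambda\ge C_1\log d .
\end{equation}
Let $\ell=\lceil\log_2d\rceil$ and $h=\lfloor\Lambda/(C_1\log d)\rfloor$. Then $h$ satisfies \eqref{eq:hrange}. For $d\ge8$, take $p=d-1$, and take $k$ and the schedule from Proposition~\ref{prop:schedule}. For $d<8$, take $p=2$, $k=1$, and $I_j=\{1\}$. In both cases $k\ge d/8$. Set
\[
        H=\Bigl\lfloor\frac{s}{4\log(1/\sigma)}\Bigr\rfloor .
\]
By \eqref{eq:poly}, $H\ge8h\ge2h+6$. Moreover,
\begin{equation}\label{eq:radius}
        H\log(1/\sigma)\ge\frac s8,
        \qquad
        1+\log\frac{3d}{y_0}\le2H\log(1/\sigma)\le\frac s2 .
\end{equation}

For $d\ge8$, apply Lemma~\ref{lem:embed} with $\theta=\nu/48$. It gives a polytope $K\subset\bar B(o,s/2)$, with at most $n$ vertices and $m$ facets, that comes within distance $\nu/48$ of every possible $X^\circ$.

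For $d<8$, all candidates have the same first coordinate. The possible points $X^\circ$ therefore lie in one vertical plane of $\HH^3$, which is a totally geodesic copy of $\HH^2$. By \eqref{eq:hrange}, their number is at most $2^{\ell h}\le d^{2h}\le\min\{n,m\}$. Let $K$ be their convex hull, a polygon. Candidates have norm at most $2$, so $K$ has diameter at most $s$ by \eqref{eq:paraboloid} and \eqref{eq:radius}. Restrict $f$ to the plane, project its subgradients onto the plane, and embed the plane in $\HH^d$.

In both cases $K$ does not depend on the random data. Since $s\ge1$ and $f$ is $3$-Lipschitz,
\[
        \min_Kf\le f(X^\circ)+\frac{\nu s}{16}.
\]
Choose $C_0\ge12C_3+6$, so that $\eps<\nu/48$. With $M=3$, a solution of accuracy $\eps Ms$ then has value less than $f(X^\circ)+\nu s/8$. By \eqref{eq:radius}, it satisfies \eqref{eq:success}. Proposition~\ref{prop:count} gives
\[
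        \calQ+1\ge\frac{hk\ell}{48}=\Omega(d\Lambda).
\]
Together with $\calQ\ge1$, this proves \eqref{eq:lb3}.

\emph{Combining the bounds.} We first check that $\calQ=\Omega(d\log d)$ when $C_0$ is large enough. If $\Lambda\ge C_1\log d$, this follows from \eqref{eq:lb3}. Otherwise, since $\log n\ge C_0\log d\ge C_1\log d$, one of two cases occurs. If $s<C_1\log d$, then $\zeta_s\le1+s\le d^{C_1}$, and \eqref{eq:lb2} applies with $\eps\le d^{-C_0}$. If $d\log(m/d)<C_1\log d$, then $d$ is bounded by an absolute constant, and \eqref{eq:lb1} applies.

The bound $\calQ=\Omega(d\log d)$ extends \eqref{eq:lb3} to every value of $\Lambda$. It also absorbs the loss $O(d\log d)$ in \eqref{eq:lb2}, so $\calQ=\Omega(d\log_+(1/(\eps\zeta_s)))$. With \eqref{eq:lb1}, each of the three terms in the theorem is $O(\calQ)$.
\end{proof}

\section{Asymptotic regimes}

Setting $n=\infty$ in Theorem~\ref{thm:main} gives the cost of a guarantee that depends only on the number of linear constraints.

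\begin{corollary}[quadratic dependence on the dimension]\label{cor:quadratic}
Let $d\ge2$, $m\ge2d$, and $\eps=d^{-C_0}$. For every $s\ge d\log(m/d)$,
\[
        \calQ(d,s,\eps;\infty,m)=\Theta\Bigl(d^2\log\frac md\Bigr).
\]
In particular, for $s\ge d$, some polytope with at most $2d$ facets requires $\Omega(d^2)$ queries.
\end{corollary}

At the same accuracy, Theorem~\ref{thm:upper} handles every hyperbolic simplex with $O(d\log d)$ queries. Passing from $d+1$ to $2d$ facets thus raises the worst-case complexity by a factor of order at least $d/\log d$. In Euclidean space, $O(d\log d)$ queries suffice on every convex body.

The two accuracy terms behave differently. When $\eps\zeta_s\ge1$, the middle term of Theorem~\ref{thm:main} vanishes, and the complexity is $\Theta(d\Lambda+\log(1/\eps))$. The accuracy logarithm acquires the factor $d$ only when the length $\eps r$ falls below the curvature scale $1/\kappa$.

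\begin{remark}[the full ball]
The objectives of Section~\ref{sec:nested} are convex and Lipschitz on the whole space, and Proposition~\ref{prop:count} allows arbitrary queries. With $p=d-1$, the proof of \eqref{eq:lb3} therefore also gives a randomized lower bound $\Omega(ds)$ on the ball, for $d\ge3$, $s\ge C_1\log d$, and $\eps\le d^{-C_0}$. In that range, the term $d^2s$ in the query bound of \cite{ZYZZ} can be reduced by the factor $d$ gained in Lemma~\ref{lem:cog}, and no further.
\end{remark}

\section{Conclusion}

On a polytope with $n$ vertices, Klein cutting planes can be arranged to use $O(d\log(n/\eps))$ queries at every radius. For $m\ge2d$, $n\ge d^{C_0}$, and $\eps\le d^{-C_0}$, the best possible replacement for the curvature term is
\[
        d\min\Bigl\{s,\ \log n,\ d\log\frac md\Bigr\},
\]
and randomization does not improve it.

We have not determined the complexity for $\eps>d^{-C_0}$, for fewer than $d^{C_0}$ vertices, or for fewer than $2d$ facets. We also do not know whether a radius-free query bound can be attained with arithmetic cost polynomial in $d$ and $m$ when the polytope is given by its facets, since Algorithm~\ref{alg:main} lists all vertices.

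\end{document}
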